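# The Gain of Ordering on Manifolds: From Arithmetic to Geometric Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed regression, a learner sees $n$ unlabeled examples, decides in which order to predict their labels, and pays the squared error of each prediction. Kontonis, Ma and Tzamos showed that, for linear regression on random unit vectors in $\mathbb R^d$, this freedom is worth only a constant factor unless $n$ is superexponential in $d$. We study examples drawn uniformly from any fixed closed Riemannian manifold of dimension at least two.

Let the target have independent Gaussian Laplace coefficients of nonincreasing variance, and let the label noise be Gaussian with at least inverse-polynomial variance. Let $T(t)$ be the label variance left unexplained by the first $t$ eigenfunctions, with $T(0)=1$. Up to factors $n^{o(1)}$, we prove that the optimal loss in random order is $n$ times the *arithmetic* mean of $T(0),\dots,T(n-1)$, while the optimal self-directed loss is $1$ plus $n$ times their *geometric* mean. Sorting the examples by distance from a random point attains the latter.

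For noiseless linear regression on the first $d$ eigenfunctions, with a uniformly random unit target, we obtain a sharp threshold. The gain from ordering is $O(1)$ for $n\le(1-\varepsilon)d$. For $n\ge(1+\varepsilon)d$ it is $\Theta(d)$, the largest order possible.

## 1 Introduction

An online learner predicts the label of an example, observes the truth, and pays for its error. When the examples are known in advance, the learner may also be allowed to schedule them. This is the self-directed model of Goldman and Sloan [GS94].

**Ordering in Regression** Kontonis, Ma and Tzamos [KMT23] studied this model for noiseless linear regression. They measured the benefit of scheduling by the *Gain from Ordering*, the ratio of the best random-order loss to the self-directed loss. For unit-norm examples in $\mathbb R^d$ and a uniformly random unit target, the gain is at most $d$. They proved that the optimal gain is ETH-hard to approximate on arbitrary datasets. For uniformly random examples they showed that it is $\min(d,n^{2/d})$, up to a factor $O(\log d)$.

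A polynomial gain in that model thus needs $d^{\Omega(d)}$ examples. The authors asked which properties of a dataset permit better gains, and what happens with label noise or other concept classes.

**Regression on a Manifold** We address these questions for inputs of low intrinsic dimension, where the number of features may be large or infinite. Throughout, $M$ is a fixed smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge2$ and volume $1$. Let $\phi_1,\phi_2,\dots$ be a real orthonormal basis of Laplace eigenfunctions, in order of increasing frequency. These are the Fourier features on a torus and the spherical harmonics on a sphere. In general, they are the features of Laplacian eigenmap regression [BN04].

**Definition 1.1** (Loss and Gain). *The learner receives i.i.d. uniform points $X=(x_1,\dots,x_n)$ of $M$. In each round it picks an unlabeled $x_i$, possibly adaptively, predicts $\hat y_i$, observes $y_i$, and pays $(\hat y_i-y_i)^2$. Let $\mathcal L(\mathcal A)$ be the expected total loss of a learner $\mathcal A$. Let $\mathcal L^{\rm self}$ be its infimum over all learners, and $\mathcal L^{\rm random}$ its infimum over learners that use a uniformly random order. Set*
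$$\mathcal G(\mathcal A)=\mathcal L^{\rm random}/\mathcal L(\mathcal A),\qquad \mathcal G^*=\mathcal L^{\rm random}/\mathcal L^{\rm self}.$$

This is the gain of [KMT23], with both losses averaged over $X$.

**Definition 1.2** (Spectral Prior). *A spectral prior consists of $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sigma\ge0$ with $\sigma^2+\sum_i\lambda_i=1$. The target is $f=\sum_i\sqrt{\lambda_i}\,g_i\phi_i$, with independent standard Gaussians $g_i$. The label $y_i$ is $f(x_i)$ plus independent $N(0,\sigma^2)$ noise. The tail of the prior is*
$$T(t)=\sigma^2+\sum_{i>t}\lambda_i\qquad(t\ge0).$$

The heat and Matérn kernels on $M$ are examples. For any nonincreasing $T:[0,\infty)\to[0,1]$, write
$$\mathrm{AM}(n)=\frac1n\int_0^nT(t)\,dt,\qquad \mathrm{GM}(n)=\exp\Big(\frac1n\int_0^n\log T(t)\,dt\Big).$$
For a spectral prior and integer $n$, these are the arithmetic and geometric means of $T(0),\dots,T(n-1)$. Our question is the following.

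*How much can ordering gain on such data, and how many examples does it take?*

### 1.1 Our Results and Techniques

Our main result determines the exponent of the optimal gain. The prior may depend on $n$.

**Theorem 1.3** (Arithmetic versus Geometric Mean). *Fix $M$ and $A,\varepsilon>0$. For all sufficiently large $n$ and every spectral prior with $\sigma^2\ge n^{-A}$,*
$$n\,\mathrm{AM}(n)\le\mathcal L^{\rm random}\le n^{\varepsilon}\cdot n\,\mathrm{AM}(n),$$
$$n^{-\varepsilon}\big(1+n\,\mathrm{GM}(n)\big)\le\mathcal L^{\rm self}\le\mathcal L(\mathcal A)\le n^{\varepsilon}\big(1+n\,\mathrm{GM}(n)\big),$$
*where $\mathcal A$ is Algorithm 1. Consequently,*
$$\mathcal G^*=n^{o(1)}\min\Big\{n\,\mathrm{AM}(n),\ \frac{\mathrm{AM}(n)}{\mathrm{GM}(n)}\Big\}.$$

Algorithm 1 uses the *radial order*: it sorts the examples by distance from a random point. This order depends on neither the prior nor the labels, whereas the lower bound covers all adaptive learners. The easiest-first heuristic studied in [KMT23] also attains the upper bound after a polylogarithmic warm start (Proposition 4.3).

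Next we return to noiseless linear regression, where we lose only constant factors. Let $\Phi(x)=d^{-1/2}(\phi_1(x),\dots,\phi_d(x))$. These vectors have second moment $I/d$ and norm $1+o(1)$, like the random unit vectors of [KMT23].

**Theorem 1.4** (A Sharp Threshold). *Fix $M$ and $\varepsilon\in(0,1)$. Let $y_i=w^*\cdot\Phi(x_i)$, with $w^*$ uniform on the unit sphere of $\mathbb R^d$.*

1. *If $n\le(1-\varepsilon)d$, then $\mathcal G^*\le1/\varepsilon$.*
2. *If $n\ge(1+\varepsilon)d$, then $\mathcal G^*=\Theta(d)$. Moreover, a learner using the radial order has expected loss $O(1/d)$ for every fixed unit vector $w^*$.*

*The implied constants depend only on $M$ and $\varepsilon$.*

Above the threshold, the whole dataset costs a constant multiple of the first prediction. With noise, the exponent of the gain grows continuously from the threshold.

**Corollary 1.5** (Noisy Labels). *Fix $M$, $\alpha>1$ and $\beta>0$. Let $n=\lfloor\alpha d\rfloor$ and $\sigma^2=d^{-\beta}$. Let $\lambda_i=(1-\sigma^2)/d$ for $i\le d$, and $\lambda_i=0$ otherwise. Then*
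$$\mathcal G^*=d^{\min\{1,\ \beta(1-1/\alpha)\}+o(1)}.$$

This follows from Theorem 1.3, since $n\,\mathrm{AM}(n)=\Theta(d)$ and $\mathrm{GM}(n)=\Theta(\sigma^{2(1-1/\alpha)})$.

All these upper bounds come from one theorem, which needs neither Gaussianity nor a lower bound on the noise.

**Theorem 1.6** (Arbitrary Targets). *Fix $M$ and $\varepsilon\in(0,1)$. There is $C$ such that, for every $n$ and every nonincreasing $T:[0,\infty)\to[0,1]$, some linear prediction rule for the radial order has the following guarantee. Let $f\in L^2(M)$ be fixed, or random and independent of $X$. Suppose that, for some $\sigma\ge0$ and all $i$ and $t$,*
$$\mathbf E[(y_i-f(x_i))^2\mid X]\le\sigma^2,\qquad \sigma^2+\mathbf E\sum_{k>t}\langle f,\phi_k\rangle^2\le T(t).$$
*Then the expected loss is at most $C\big(1+n\,\mathrm{GM}((1-\varepsilon)n)^{1-\varepsilon}\big)$.*

For Gaussian labels, the loss of an order is a *sum* of conditional variances. Their *product* is a determinant, which is the same for every order. A good order should therefore make the variances nearly equal.

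Sweeping a hyperplane through random points makes them equal in distribution, but this controls only their expected logarithm. The main step is to turn that expectation into a high-probability bound. We use subharmonicity to bound the log-variance at the front by an average behind the front. We then bound this average by a difference of log-determinants, which concentrates. The same step, used in the contrapositive, gives the lower bound.

### 1.2 Related Work

The closest work on the gain itself is [KMT23]. Its input dimension grows with the number of features, whereas our constants depend on $M$, so the two regimes are different. Self-directed classification is studied in [GS94, DKTZ23, DH24].

Geometric means are classical in prediction on a *lattice*. The Kolmogorov–Szegő formula gives the one-step prediction error of a stationary sequence as the geometric mean of its spectral density. Helson and Lowdenslager [HL58] extended it to several variables. Merhav and Weissman [MW03] proved that a raster scan is asymptotically optimal for stationary Gaussian arrays; see also [CMW07]. Theorem 1.3 is a counterpart for scattered points on a manifold, where the spectral factorization behind the lattice theory is unavailable. The determinant bound in Lemma 5.1 is the Gaussian form of the entropy bound used in that literature.

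Our dimension counts follow ideas of Landau [Lan67] on sampling densities. Beutler [Beu66] studied exact recovery from irregular past samples in one variable. Bass and Gröchenig [BG13] proved two-sided random sampling inequalities in several variables, with logarithmic oversampling. The identity (3) below is the information-gain identity used in [SKKS10]. The bound $\mathbf EV_t\ge T(t)$ of Section 5 goes back to Micchelli and Wahba [MW81]. Harmonic measure [Ran95] and the sprinkling of extra random points are standard tools.

## 2 Notation and Preliminaries

Constants $c,C>0$ may depend on $M$ and on parameters declared fixed. They never depend on $n$, $s$, $T$ or the prior. The learner's coins are independent of the data and the target.

Write $e(t)=e^{2\pi it}$ and $\hat\mu(\xi)=\int e(-\xi\cdot u)\,d\mu(u)$. Let $B_\tau\subset\mathbb R^m$ be the centered ball of *volume* $\tau$. Let $\Pi_\alpha$ be a Poisson process of intensity $\alpha$ on $\mathbb R^m$.

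Write $-\Delta\phi_i=(2\pi\omega_i)^2\phi_i$ and $K_D(x,x')=D^{-1}\sum_{i\le D}\phi_i(x)\phi_i(x')$. Let $\kappa$ be the volume of the unit ball of $\mathbb R^m$. The local Weyl law [Hör68] states that $\sum_{\omega_i\le\omega}\phi_i(x)^2=(\kappa+o(1))\omega^m$, uniformly in $x$. Together with $\phi_1^2=1$, it gives
$$\kappa\omega_i^m/i\to1,\qquad c\le K_D(x,x)\le C\quad\text{for all }D,x.\tag{1}$$

Consider a centered Gaussian field with covariance $K$ and reproducing kernel Hilbert space $H$, observed with independent noise of variance $\nu>0$. Let $v(x\mid S)$ be the conditional variance of a new noisy label at $x$, given the labels on a finite set $S$.

A *filter* is a real measure $\mu=\delta_x-\sum_{u\in S}c_u\delta_u$. We write $\|\mu\|_1$ and $\|\mu\|_2$ for the norms of its coefficient vector. Gaussian conditioning gives
$$v(x\mid S)=\min_\mu\Big\{\iint K\,d\mu\,d\mu+\nu\|\mu\|_2^2\Big\}=\nu+\max_{0\ne g\in H}\frac{g(x)^2}{\|g\|_H^2+\nu^{-1}\sum_{u\in S}g(u)^2}.\tag{2}$$
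In particular, $v$ is nonincreasing in $S$. With $K_S$ the covariance matrix on $S$, the potential $\mathcal I(S)=\log\det(I+K_S/\nu)$ satisfies
$$\mathcal I(S\cup\{x\})-\mathcal I(S)=\log\big(v(x\mid S)/\nu\big).\tag{3}$$

## 3 One-Sided Prediction from Random Points

We first work in $\mathbb R^m$, with covariance $K(x,x')=\int e(\xi\cdot(x-x'))\varrho(\xi)\,d\xi$ for an even function $\varrho\ge0$. Fix an integer $J\ge1$. For $s\ge1$, call $(\varrho,\nu)$ *admissible* if
$$\operatorname{supp}\varrho\subseteq B_1,\qquad\int\varrho\le J,\qquad e^{-Js}\le\nu\le1.$$
Then $\nu\le v\le J+1$, and every increment in (3) lies in $[0,2Js]$.

**Proposition 3.1** (One-Sided Filters). *Fix $\eta>0$ and numbers $0\le b_1\le\dots\le b_J\le J$ with mean $\bar b$. Let*
$$\varrho=\sum_{j=1}^Je^{-sb_j}\mathbf 1_{B_{j/J}},\qquad\nu=e^{-sb_J}.$$
*There are $\alpha<1$, $c>0$ and a compact set $P\subset\{u_1<0\}$ such that, for all large $s$, with probability at least $1-e^{-cs^m}$,*
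$$v(0\mid\Pi_\alpha\cap sP)\le e^{-s(\bar b-\eta)}.$$

The proof uses three lemmas, proved in Appendix A. The first is deterministic. It compares the origin with an average over points on one side of it.

**Lemma 3.2** (Extrapolation). *For every $\eta>0$ there is a bounded probability density $\pi$, with compact support in $(-\infty,0)^m$, such that for all $s\ge1$, all admissible $(\varrho,\nu)$ and all finite $S$,*
$$\log v(0\mid S)\le\int\log v(su\mid S)\,\pi(u)\,du+\eta s.$$

The second says that slightly more data turns a bound on the expected logarithm into a high-probability bound.

**Lemma 3.3** (From Expectation to High Probability). *Fix $\eta>0$, intensities $0<\alpha_0<\alpha$, and a compact set $W\ni0$. Let $P=W+\operatorname{supp}\pi$, with $\pi$ from Lemma 3.2. For all large $s$ and every admissible $(\varrho,\nu)$, with probability at least $1-e^{-cs^m}$,*
$$\log v(0\mid\Pi_\alpha\cap sP)\le\mathbf E\log v(0\mid\Pi_{\alpha_0}\cap sW)+4\eta s.$$

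The third counts the degrees of freedom in a cube.

**Lemma 3.4** (Volume Bound). *Let $(\varrho,\nu)$ be as in Proposition 3.1. For every $\delta>0$ there is $L$ such that, for $\alpha_0\le1$ and all large $s$, a cube $Q$ of side $Ls$ satisfies*
$$\mathbf E\,\mathcal I(\Pi_{\alpha_0}\cap Q)\le s|Q|\,(b_J-\bar b+\delta).$$

**Proof of Proposition 3.1** Take an axis-parallel cube $Q$ as in Lemma 3.4, and let $W=[-L,0]\times[-L,L]^{m-1}$. Reveal $S=\Pi_{\alpha_0}\cap Q$ in increasing order of the first coordinate. The predecessors of a point $x$ lie in $x+sW$.

The Mecke formula states that $\mathbf E\sum_{x\in S}F(x,S\setminus\{x\})=\alpha_0\int_Q\mathbf EF(x,S)\,dx$ for $F\ge0$. Combining it with (3), monotonicity and translation invariance gives
$$\mathbf E\,\mathcal I(S)=\alpha_0\int_Q\mathbf E\log\frac{v(x\mid S\cap\{u_1<x_1\})}{\nu}\,dx\ \ge\ \alpha_0|Q|\,\mathbf E\log\frac{v(0\mid\Pi_{\alpha_0}\cap sW)}{\nu}.$$
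Choose $\delta$ small and $\alpha_0<1$ close to $1$. Lemma 3.4 then gives
$$\mathbf E\log v(0\mid\Pi_{\alpha_0}\cap sW)\le s\Big(\frac{b_J-\bar b+\delta}{\alpha_0}-b_J\Big)\le-s(\bar b-\eta/2).$$
Apply Lemma 3.3 with $\eta/8$ and $\alpha=(1+\alpha_0)/2$. The resulting set $P$ lies in $\{u_1<0\}$. ∎

## 4 The Radial Order Attains the Geometric Mean

---

**Algorithm 1** RADIALREGRESSION$(X)$

1. Draw a uniform point $o\in M$.
2. Sort $X$ by increasing geodesic distance from $o$.
3. In this order, predict each label by its posterior mean given the labels already seen.

---

Given the distances and the covariance matrix, the algorithm uses $O(n^3)$ arithmetic operations. To prove Theorem 1.6, we replace Step 3 by the filters of Proposition 3.1, applied in normal coordinates. Under a spectral prior the posterior mean is at least as good, so the bound also holds for Algorithm 1.

The filters work on $M$ because an eigenfunction has nearly a single frequency magnitude in a small chart. This is a standard elliptic estimate (see [Zwo12]). Its proof is in Appendix B, together with the other proofs omitted from this section.

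**Lemma 4.1** (Frequency Localization). *For every $\theta\in(0,1)$ there is $r>0$, smaller than the injectivity radius, with the following property. Let $x\in M$, identify $T_xM$ isometrically with $\mathbb R^m$, and let $a$ be smooth and supported in $\{|z|\le r\}$. If $\Omega=\max(\omega_i,|\xi|)\ge1$ and $\min(\omega_i,|\xi|)\le(1-\theta)\Omega$, then for every $N$,*
$$\Big|\int a(z)\,\phi_i(\exp_xz)\,e(\xi\cdot z)\,dz\Big|\le C_N\|a\|_{C^{2N}}\,\Omega^{-N}.$$

Whenever we use this lemma, $\chi$ denotes a fixed smooth radial cutoff with values in $[0,1]$, supported in $\{|z|\le r\}$ and equal to $1$ near $0$.

**Choosing the Parameters** Fix an integer $J\ge4m+4$. Set
$$\eta=1/J,\qquad\gamma=1-(2m+2)\eta\ge\tfrac12,\qquad h=n^{-1/m},\qquad t_j=(1-\eta)nj/J.$$
For $1\le j\le J$, let $a_j=\log(1/T(t_{j-1}))\in[0,\infty]$. Let $\bar a$ be their mean, and put $s^*=\lfloor\min(\bar a,2\log n)\rfloor$.

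For $j\ge2$ we have $a_j\ge\log(1/T)$ on $[t_{j-2},t_{j-1}]$. Hence $\bar a\ge(1-\eta)\log(1/\mathrm{GM}(t_{J-1}))$, and so
$$ne^{-\gamma s^*}\le3\Big(1+n\,\mathrm{GM}\big((1-\eta)^2n\big)^{\gamma(1-\eta)}\Big).\tag{4}$$

The next lemma says that the loss decays exponentially as the labeled ball grows, until it reaches the level $e^{-\gamma s^*}$.

**Lemma 4.2** (Loss of One Example). *There are constants $\Lambda,C$, depending only on $M$ and $J$, and a linear prediction rule for the radial order with the following property. Let*
$$s(x)=\min\big\{s^*,\lfloor\operatorname{dist}(o,x)/(\Lambda h)\rfloor\big\}.$$
*For any target and labels as in Theorem 1.6, there are functions $\Gamma_0,\dots,\Gamma_{s^*}\ge0$ on $M$ such that*
$$\int_M\Gamma_s\le Ce^{-\gamma s},\qquad\mathbf E[(\hat y_i-y_i)^2\mid x_i=x,\,o]\le\Gamma_{s(x)}(x).$$

**Proof of Theorem 1.6** For every $x$ and every $s<s^*$, the event $s(x)=s$ puts $o$ within distance $(s+1)\Lambda h$ of $x$. Its probability is therefore at most $C(s+1)^m/n$. The expected total loss is at most
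$$n\sum_{s\le s^*}\int_M\Pr_o[s(x)=s]\,\Gamma_s(x)\,dx\le C\sum_{s\ge0}(s+1)^me^{-s/2}+Cne^{-\gamma s^*}.$$
The series converges. Since $\mathrm{GM}$ is nonincreasing and at most $1$, the theorem follows from (4) when $J$ is large in terms of $\varepsilon$. ∎

The radial order also shows that an easy example is always available. This yields a guarantee for the greedy heuristic.

**Proposition 4.3** (Easiest First). *Consider the learner that first labels the examples within distance $n^{-1/m}\log^2n$ of $o$, and afterwards always selects an example of least posterior variance. If it predicts posterior means, then under the assumptions of Theorem 1.3 its expected loss is at most $n^\varepsilon(1+n\,\mathrm{GM}(n))$.*

## 5 Lower Bounds and the Optimal Gain

Let $V_t=\operatorname{Var}(y_{t+1}\mid X,y_1,\dots,y_t)$, with the examples in their original i.i.d. order. Then $\mathcal L^{\rm random}=\sum_{t<n}\mathbf EV_t$. The next three statements are proved in Appendix C.

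**Lemma 5.1** (Bounds for Every Order). *For a spectral prior, and also in the model of Theorem 1.4, we have $\mathcal L^{\rm self}\ge n\,\mathbf EV_{n-1}$. For a spectral prior with $\sigma>0$, we also have*
$$\mathbf EV_t\ge T(t),\qquad\mathcal L^{\rm self}\ge c,\qquad\mathcal L^{\rm self}\ge n\exp\Big(\frac1n\sum_{t<n}\mathbf E\log V_t\Big).$$

To use the last bound we need a lower bound on $\mathbf E\log V_t$, and Jensen's inequality points the wrong way. Lemma 3.3 supplies it. If the expected logarithm were very negative, slightly more data would make the expected variance tiny, contradicting a dimension count.

**Lemma 5.2** (Below the Threshold). *Fix $\alpha,\eta\in(0,1)$ and $A>0$. Consider the Gaussian field with covariance $K_D$, observed with noise of variance $D^{-A}$. For all large $D$ and all $t\le\alpha D$, we have $\Pr[V_t<D^{-\eta}]\le\eta$.*

Every spectral covariance is a nonnegative combination of the kernels $K_D$, which gives the general statement.

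**Proposition 5.3.** *Fix $A>0$ and $\eta\in(0,1)$. For all large $n$, every spectral prior with $\sigma^2\ge n^{-A}$, and every $t<n$,*
$$\mathbf E\log(2V_t)\ge\log T(t+\eta n)-(2A+2)\eta\log n.$$

**Proof of Theorem 1.3** Let $\eta$ be small in terms of $A$ and $\varepsilon$. We use $n^{-A}\le T\le1$ throughout.

*Self-directed upper bound.* We have $\mathrm{GM}((1-\eta)n)^{1-\eta}\le n^{2A\eta}\,\mathrm{GM}(n)$. Apply Theorem 1.6 with accuracy $\eta$.

*Self-directed lower bound.* Shifting the argument by $\eta n$ lowers $\sum_{t<n}\log T(t)$ by at most $(\eta n+1)A\log n$. Lemma 5.1 and Proposition 5.3 therefore give $\mathcal L^{\rm self}\ge n^{1-(3A+3)\eta}\,\mathrm{GM}(n)$ for large $n$. Combine this with $\mathcal L^{\rm self}\ge c$.

*Random order.* The lower bound follows from $\mathbf EV_t\ge T(t)$. For the upper bound, apply Lemma 5.1 and Theorem 1.6 to a dataset of size $t\le n$:
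$$t\,\mathbf EV_{t-1}\le C\big(1+t\,\mathrm{GM}((1-\eta)t)^{1-\eta}\big)\le C\big(1+t\,T(\eta t)^{1-2\eta}\big)\le C\big(1+t\,n^{2A\eta}\,T(\eta t)\big).$$
Divide by $t$ and sum. Since $\sum_{t=1}^nT(\eta t)\le\eta^{-1}n\,\mathrm{AM}(n)$ and $n\,\mathrm{AM}(n)\ge1$, the total is at most $C(\log n+n^{2A\eta})\,n\,\mathrm{AM}(n)$. ∎

**Proof of Theorem 1.4** Let $E_t=\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_t)\}$. By symmetry, the posterior mean of $w^*$ is its projection onto $E_t$, as in [KMT23, Lemma 3.2]. Both $w^*$ and $\Phi$ have second moment $I/d$, so
$$\mathbf EV_t=\frac1d\,\mathbf E\operatorname{dist}(\Phi(x_{t+1}),E_t)^2=\frac{d-\mathbf E\dim E_t}{d^2}\ge\frac{d-t}{d^2}.$$

If $n\le(1-\varepsilon)d$, Lemma 5.1 gives $\mathcal L^{\rm self}\ge\varepsilon n/d$. Always predicting zero gives $\mathcal L^{\rm random}\le n/d$. This proves the first part.

Now let $n\ge(1+\varepsilon)d$. For every unit $w^*$, the function $\sqrt d\,w^*\cdot\Phi$ satisfies the hypothesis of Theorem 1.6 with $\sigma=0$ and $T=\mathbf 1_{[0,d)}$. Since $(1-\varepsilon/3)n>d$, we have $\mathrm{GM}((1-\varepsilon/3)n)=0$. After rescaling, the radial order has loss $O(1/d)$.

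By (1), the first prediction of any learner costs $\Omega(1/d)$, so $\mathcal L^{\rm self}=\Theta(1/d)$. The display gives $\mathcal L^{\rm random}\ge1/2$. Finally, $\mathcal L^{\rm random}=O(1)$, because at most $d$ of the distances are nonzero and each is $O(1)$. ∎

## 6 Conclusion and Limitations

For the priors of Theorem 1.3, choosing the order replaces the arithmetic mean of the spectral tail by its geometric mean, apart from a start-up cost and factors $n^{o(1)}$. For noiseless regression on $d$ eigenfunctions, $(1+\varepsilon)d$ examples already give the maximal order of gain.

The results assume uniform data on a known, fixed manifold, and we do not track how the constants depend on it. Theorem 1.3 does not resolve subpolynomial gains, and it assumes $\sigma^2\ge n^{-A}$. Theorems 1.4 and 1.6 need no such assumption. The circle is excluded because our proof needs the failure probability $e^{-cs^m}$ to be smaller than $e^{-s}$. The correct exponent on the circle, and the behavior when $m$ grows with $n$, remain open here.

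# A Missing Proofs from Section 3

## A.1 Proof of Lemma 3.2

Let $Z$ be the field. In its complexified Gaussian Hilbert space, $Z(x)$ corresponds isometrically to the function $\xi\mapsto e(\xi\cdot x)$ in $L^2(\varrho)$. Thus $Z$ extends to an entire Hilbert-valued function on $\mathbb C^m$. It satisfies $\|Z(z)\|^2\le Je^{a|\operatorname{Im}z|}$, where $a$ depends only on $m$.

Let $R$ be the projection onto the orthogonal complement of the noisy observations on $S$. Then $v(z)=\nu+\|RZ(z)\|^2$ extends $v(\cdot\mid S)$. It is the squared norm of the holomorphic map $z\mapsto(\sqrt\nu,RZ(z))$, so its logarithm is subharmonic in each variable. The function
$$U(z)=s^{-1}\log\big(v(sz)/(J+1)\big)$$
is continuous and satisfies $-2J\le U(z)\le a|\operatorname{Im}z|$.

Consider first a continuous subharmonic function $p$ on $\mathbb C$ with these two bounds. For $\delta\in(0,1)$, let $\tilde p(\zeta)=p(\zeta^2-\delta^2)$ on the half-disc $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. Then $\tilde p$ is subharmonic, $\tilde p\le a$, and $\tilde p(\delta)=p(0)$.

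Let $\mathsf h$ be the harmonic measure of the half-disc from $\delta$. As $\delta\to0$, the mass of the circular arc tends to zero. On the diameter $\{it:|t|\le1\}$, the density of $\mathsf h$ is at most the Poisson kernel of the right half-plane, and hence at most $1/\delta$. So the set $E=\{it:\delta^2\le|t|\le1\}$ has mass $1-\theta$, where $\theta\to0$ as $\delta\to0$. By subharmonicity,
$$p(0)\le\int_E\tilde p\,d\mathsf h+a\theta\le\frac1{1-\theta}\int_E\tilde p\,d\mathsf h+(a+2J)\theta.$$

Let $\pi_1$ be the image of $\mathsf h|_E/(1-\theta)$ under $it\mapsto-t^2-\delta^2$. It has a bounded density and compact support in $(-\infty,0)$, and it does not depend on $p$. Apply the last inequality to each coordinate of $U$ in turn, keeping the other coordinates real. This gives
$$U(0)\le\int U\,d\pi_1^{\otimes m}+m(a+2J)\theta.$$
Take $\pi=\pi_1^{\otimes m}$ with $\delta$ small. ∎

## A.2 Proof of Lemma 3.3

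Put $\beta=\mathbf E\log\big(v(0\mid\Pi_{\alpha_0}\cap sW)/\nu\big)$. Let $\pi_s$ be the law of $su$ for $u\sim\pi$. Each exceptional event below has probability at most $e^{-cs^m}$.

*Sprinkling.* Write $\Pi_\alpha\cap sP$ as the union of $S_0=\Pi_{\alpha_0}\cap sP$ and an independent process of intensity $\alpha-\alpha_0$. Let $c_0=(\alpha-\alpha_0)/(2\|\pi\|_\infty)$ and $\ell=\lceil c_0s^m\rceil$. The second process can be thinned to have intensity measure $2c_0s^m\pi_s$. It can therefore be coupled with i.i.d. points $z_1,\dots,z_\ell\sim\pi_s$, independent of $S_0$, so that it contains them outside an exceptional event.

Define
$$S_i=S_0\cup\{z_1,\dots,z_i\},\qquad g_i=\int\log\frac{v(x\mid S_i)}{\nu}\,d\pi_s(x),\qquad G=\mathcal I(S_\ell)-\mathcal I(S_0).$$
The sequence $g_i$ is nonincreasing. By (3), $G$ is a sum of $\ell$ increments in $[0,2Js]$, and the $i$-th increment has conditional mean $g_{i-1}$. By Azuma's inequality, outside an exceptional event,
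$$\ell g_\ell\le\sum_{i=1}^\ell g_{i-1}\le G+\eta s\ell.\tag{5}$$

*The mean of $G$.* For $x\in\operatorname{supp}\pi_s$ we have $x+sW\subseteq sP$. Monotonicity and translation invariance give $\mathbf Eg_0\le\beta$. Hence $\mathbf EG\le\ell\beta$.

*Concentration of $G$.* Adding or moving one point changes $G$ by at most $4Js$. The number $N=|S_0|$ is Poisson with mean $O(s^m)$. Outside an exceptional event, $|N-\mathbf EN|\le\eta\ell/(8J)$. Since $\mathbf E[G\mid N]$ is $4Js$-Lipschitz in $N$, for large $s$ we then have
$$\big|\mathbf E[G\mid N]-\mathbf EG\big|\le4Js\big(|N-\mathbf EN|+\sqrt{\mathbf EN}\big)\le\eta s\ell.$$
Given such an $N$, the variable $G$ is a function of $O(s^m)$ independent points. McDiarmid's inequality gives $G\le\mathbf E[G\mid N]+\eta s\ell$ outside an exceptional event.

Together with (5), these bounds give $g_\ell\le\beta+3\eta s$. Lemma 3.2 now gives $\log(v(0\mid S_\ell)/\nu)\le\beta+4\eta s$. Since $S_\ell\subseteq\Pi_\alpha\cap sP$, the claim follows. ∎

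## A.3 Proof of Lemma 3.4

Let $\theta>0$ be small. Set $L=5J/\theta^2$, $R=Ls$ and $R'=(1+\theta)R$.

*Approximating plane waves.* Let $Q'$ be the cube of side $R'$ concentric with $Q$. Let $\Theta$ be the convolution of $\mathbf 1_{Q'}$ with the density of $N(0,RI)$. The translates of $\Theta$ by $R'\mathbb Z^m$ sum to $1$, and $1-\Theta\le2me^{-\theta^2R/8}$ on $Q$.

On $Q$, the $R'$-periodization of $\Theta(x)e(\xi\cdot x)$ therefore differs from $e(\xi\cdot x)$ by at most $4me^{-\theta^2R/8}$. Its Fourier coefficient at $\zeta\in\mathbb Z^m/R'$ has modulus at most $e^{-2\pi^2R|\zeta-\xi|^2}$. Discard the terms with $|\zeta-\xi|>\theta$. For large $s$, every wave with $\xi\in B_{j/J}$ is then within $e^{-\theta^2R/10}\le\sqrt\nu$, uniformly on $Q$, of the space
$$\mathcal V_j=\operatorname{span}\{e(\zeta\cdot x):\zeta\in\mathbb Z^m/R',\ \operatorname{dist}(\zeta,B_{j/J})\le\theta\}.$$
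Counting lattice points gives $\dim\mathcal V_j\le d_j:=\lceil(j/J+C_m\theta)R^m\rceil$. Set $\mathcal V_0=\{0\}$, $d_0=0$ and $b_{J+1}=b_J$.

*Bounding eigenvalues.* Let $S\subset Q$ have $N$ points. Suppose a unit vector $(c_u)\in\mathbb C^S$ satisfies $\sum_uc_up(u)=0$ for all $p\in\mathcal V_j$. Then $|\sum_uc_ue(\xi\cdot u)|^2$ is at most $N$ everywhere. If $j\ge1$, it is at most $N\nu$ on $B_{j/J}$. Its integral against $\varrho$ is thus at most $JNe^{-sb_{j+1}}$.

By the min–max principle, all but the $d_j$ largest eigenvalues of $K_S$ are at most $JNe^{-sb_{j+1}}$. Therefore
$$\mathcal I(S)\le N\log(1+JN)+s\sum_{j=1}^J(d_j-d_{j-1})(b_J-b_j).$$
The second term is at most $sR^m(b_J-\bar b+C_mJ\theta)+O(s)$. For $S=\Pi_{\alpha_0}\cap Q$, the first term has expectation $O(R^m\log R)=o(sR^m)$. Choose $\theta$ with $C_mJ\theta<\delta/2$. ∎

# B Missing Proofs from Section 4

## B.1 Proof of Lemma 4.1

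In normal coordinates, let $\Delta^\top$ be the formal transpose of $\Delta$ with respect to Lebesgue measure. Its principal part is $\sum g^{jk}(z)\partial_j\partial_k$, with $g^{jk}(0)=\delta_{jk}$. By compactness, its coefficients and their derivatives are bounded uniformly in the base point and the frame.

Put $p(z)=4\pi^2\big(\omega_i^2-\sum g^{jk}(z)\xi_j\xi_k\big)$. For small $r$ we have $|p|\ge c\,\Omega^2$ on $\{|z|\le r\}$. Every derivative of $p$ is $O(\Omega^2)$. The product rule gives
$$(\Delta^\top+4\pi^2\omega_i^2)\big(e(\xi\cdot z)\,a/p\big)=e(\xi\cdot z)\,(a+\mathcal Da),$$
where $\mathcal D$ is a second-order differential operator whose coefficients, and all their derivatives, are $O(1/\Omega)$.

The left side integrates to zero against $\phi_i(\exp_xz)$. So the integral in the lemma is unchanged when $a$ is replaced by $-\mathcal Da$. Do this $N$ times and use $\|\phi_i\|_{L^2}=1$. ∎

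## B.2 Proof of Lemma 4.2

Let $s_0$ be a large constant. When $s(x)<s_0$, we predict zero and take $\Gamma_s(x)=2\mathbf Ef(x)^2+2\sigma^2$. We may thus assume $s_0\le s=s(x)\le s^*\le2\log n$. In particular, $n$ is large.

*The profile.* Truncate the numbers $a_j$ at a common level so that their mean becomes $s^*$. Divide them by $s^*$ and round down to multiples of $\eta$. This gives $0\le b_1\le\dots\le b_J\le J$ with $\bar b\ge1-\eta$ and
$$T(t_{j-1})\le e^{-sb_j}\qquad\text{for all }s\le s^*.\tag{6}$$
Only finitely many vectors $b$ can occur. The constants of Proposition 3.1, applied with $b$ and $\eta$, are therefore uniform. Choose $\Lambda$ so that each of the resulting compact sets $P$ lies in the open ball of radius $\Lambda$ centered at $-\Lambda e_1$.

*The prediction rule.* Choose an orthonormal frame at $x$ in which $-e_1$ is the initial direction of a shortest geodesic to $o$. Use the chart $u\mapsto\exp_x(hu)$. On $\{|u|\le4\Lambda\log n\}$, it multiplies distances by $(1+o(1))h$ and volumes by $(1+o(1))/n$.

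The image $x'$ of $-\Lambda se_1$ lies on that geodesic, so $\operatorname{dist}(o,x')=\operatorname{dist}(o,x)-\Lambda sh$. Every point in the image of $sP$ is at distance less than $\Lambda sh$ from $x'$, and is therefore closer to $o$ than $x$ is. Let $S\subset sP$ be the coordinates of the examples in this image. Their labels have all been revealed.

Call $x$ *good* if $|S|\le Cs^m$ and $v(0\mid S)\le e^{-s(1-2\eta)}$, where $v$ refers to the model of Proposition 3.1. If $x$ is good, take the minimizing filter $\mu$ in (2) and predict the corresponding combination $\sum_uc_uy_u$ of labels. Otherwise predict zero.

Given $x$ and $o$, the other examples are i.i.d. uniform. Fix $\alpha'\in(\alpha,1)$, keep a Poisson$(\alpha'n)$ number of them, and thin. This shows that $S$ contains a copy of $\Pi_\alpha\cap sP$, except with probability $e^{-cn}$. Proposition 3.1 and a Chernoff bound give
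$$\Pr[x\text{ is not good}\mid x,o]\le3e^{-cs^m}\le e^{-s}.\tag{7}$$
The last inequality uses $m\ge2$. This case contributes at most $(2\mathbf Ef(x)^2+2\sigma^2)e^{-s}$ to $\Gamma_s(x)$.

Suppose now that $x$ is good. Put $H_j=e^{s(b_j-1+2\eta)}$. By (2) and the Cauchy–Schwarz inequality,
$$\int_{B_{j/J}}|\hat\mu|^2\le H_j,\qquad\|\mu\|_2^2\le H_J,\qquad\|\mu\|_1\le e^{Js}\le n^{2J}.$$
Let $f_j$ be the projection of $f$ onto the $\phi_k$ with $t_{j-1}<k\le t_j$. Let $f_\infty=f-\sum_{j\le J}f_j$ and $\tilde y_i=y_i-\sum_{j\le J}f_j(x_i)$. The prediction error is the sum of $J+1$ terms, obtained by applying $\mu$ to $\tilde y$ and to each $f_j$. It suffices to bound their squares separately.

*The tail and the noise.* By Cauchy–Schwarz, the square of the first term is at most
$$H_J\sum_{u\in S\cup\{0\}}\tilde y_u^2.\tag{8}$$
Extend the sum to all examples within distance $2\Lambda sh$ of $x$. The conditional expectation of (8) is then at most
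$$CH_J\Big(s^m\sigma^2+\mathbf Ef_\infty(x)^2+n\int_{\operatorname{dist}(x,x'')\le2\Lambda sh}\mathbf Ef_\infty(x'')^2\,dx''\Big).$$
For fixed $s$, this does not depend on $o$. By (6), its integral over $x$ is at most $Cs^me^{-s(1-2\eta)}\le Ce^{-\gamma s}$.

*The frequency bands.* Fix $j$ and put $\tau=j/J$. By (1), for $k\le t_j$ the number $h\omega_k$ is at most the radius of $B_{(1-2\eta/3)\tau}$. Choose a radial Schwartz function $\psi$ such that $0\le\hat\psi\le1$, $\hat\psi=1$ on $B_{(1-\eta/3)\tau}$, and $\hat\psi=0$ outside $B_\tau$.

Apply Lemma 4.1 with $(1-\theta)^m=(1-2\eta/3)/(1-\eta/3)$, and let
$$g(u)=\chi(hu)\,f_j(\exp_x(hu)).$$
The cutoff equals $1$ on the support of $\mu$, so the term to be bounded is $\int g\,d\mu$. For $\xi\notin B_{(1-\eta/3)\tau}$, the lemma gives
$$|\hat g(\xi)|\le C_N\,n^{3/2}\,\|f_j\|_2\,(h/|\xi|)^N.$$
Taking $N$ large, we get $\|g-\psi*g\|_\infty\le Cn^{-2J-1}\|f_j\|_2$. Hence
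$$\Big|\int g\,d\mu\Big|\le\int|g|\,|\psi*\mu|+C\|f_j\|_2/n.$$

Everywhere, $|\psi*\mu|\le\int_{B_\tau}|\hat\mu|\le\sqrt{H_j}$. For $|u|>e^{\eta s}\ge4\Lambda s$, the decay of $\psi$ also gives $|\psi*\mu(u)|\le C_Ne^{Js}|u|^{-N}$. Take $N$ large and use $H_j\ge e^{-s}$. The two bounds give a deterministic radial majorant $\Psi\ge|\psi*\mu|$ with
$$\|\Psi\|_1\le Ce^{m\eta s}\sqrt{H_j}.$$
By Cauchy–Schwarz and a change of variables,
$$\Big(\int g\,d\mu\Big)^2\le C\|\Psi\|_1\int_{\operatorname{dist}(x,x'')\le r}f_j(x'')^2\,h^{-m}\,\Psi\Big(\frac{\operatorname{dist}(x,x'')}h\Big)dx''+\frac{C\|f_j\|_2^2}{n^2}.\tag{9}$$
For fixed $s$, the right side depends on neither $o$ nor $S$. Its integral over $x$ is at most $C(\|\Psi\|_1^2+n^{-2})\|f_j\|_2^2$. By (6) and $n^{-2}\le e^{-s}$, this has expectation at most $Ce^{-\gamma s}$.

Adding these contributions defines $\Gamma_s$. ∎

## B.3 Proof of Proposition 4.3

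Put $p_D=D(\lambda_D-\lambda_{D+1})\ge0$. Since $\lambda_i=\sum_{D\ge i}p_D/D$, the covariance $K$ of the target satisfies
$$K=\sum_Dp_DK_D,\qquad\sum_Dp_D=1-\sigma^2,\qquad\sum_{D>t}p_D\ge\sum_{i>t}\lambda_i.\tag{10}$$
The same formula and (1) give, for every $x$,
$$\sum_{i>t}\lambda_i\phi_i(x)^2\le C\sum_{D>t}p_D\le\frac C\eta\sum_{i>(1-\eta)t}\lambda_i.$$

Run the construction of Lemma 4.2 with the function $t\mapsto T((1-\eta)t)$ in place of $T$. The bounds $\mathbf Ef_j(x)^2\le Ce^{-sb_j}$ and $\mathbf E[\tilde y_i^2\mid X]\le Ce^{-sb_J}$ now hold pointwise. By (8) and (9), every good example with $s(x)=s^*$ has posterior variance at most $Ce^{-\gamma s^*}$ given its radial predecessors.

All label variances are $O(1)$. So if $s^*\le\eta\log n$, every order costs at most $Cn\le Cn^{1+\eta}e^{-\gamma s^*}$.

Suppose instead that $s^*>\eta\log n$. For large $n$, all examples outside the warm start have $s(x)=s^*$. By (7) and $m\ge2$, they are all good except with probability $1/n$. At any later step, the first unlabeled example in the radial order has all its predecessors labeled. The greedy choice therefore has posterior variance at most $Ce^{-\gamma s^*}$.

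In both cases the expected loss is at most $C\log^{2m}n+Cn^{1+\eta}e^{-\gamma s^*}$. By (4) and $T\ge n^{-A}$, this is at most $n^{O(\eta)}(1+n\,\mathrm{GM}(n))$, where the constant in the exponent depends only on $m$ and $A$. Take $J$ large. ∎

# C Missing Proofs from Section 5

## C.1 Proof of Lemma 5.1

Until it selects $x_i$, the learner has not used $y_i$. Its prediction $\hat y_i$ is thus a function of $X$, its coins and the other labels. Its expected loss on $x_i$ is at least $\mathbf E\operatorname{Var}(y_i\mid X,(y_k)_{k\ne i})$, which equals $\mathbf EV_{n-1}$ by exchangeability.

Now consider a spectral prior. Conditioning on $t$ labels subtracts an operator of rank at most $t$ from the covariance operator of $f$. By interlacing, what remains has trace at least $\sum_{i>t}\lambda_i$. Averaging over $x_{t+1}$ gives $\mathbf EV_t\ge T(t)$.

The first prediction costs at least $\sigma^2+\min_xK(x,x)$. This is at least $c$ by (1) and (10).

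Finally, condition on $X$ and the learner's coins. Each selection is a function of the labels already seen, so the unseen labels keep their usual Gaussian posterior. The expected loss is therefore at least the expected sum of the conditional variances along the realized order. By (3), their product equals $\prod_{t<n}V_t$ for every order. The arithmetic–geometric mean inequality bounds their sum below by $n(\prod_{t<n}V_t)^{1/n}$. Take expectations and apply Jensen's inequality. ∎

## C.2 Proof of Lemma 5.2

Choose $\alpha<\alpha_1<\alpha_2<\tau<\tau'<1$ and an integer $J\ge\max(A,1)$. Set $s=\log D$ and $h=D^{-1/m}$. We use the admissible pair $\varrho=\mathbf 1_{B_\tau}$, $\nu=D^{-J}$, for which $v\le2$. Its Hilbert space $H$ consists of the real functions in $L^2(\mathbb R^m)$ with spectrum in $B_\tau$, with the $L^2$ norm.

*Step 1: for every compact $P$, we have $\mathbf Ev(0\mid\Pi_{\alpha_2}\cap P)\ge\tau-\alpha_2$.* Let $S=\Pi_{\alpha_2}\cap Q$ for a large cube $Q$. Let $(q_l)$ be an orthonormal basis of the span of the reproducing kernels at the points of $S$. Removing the noise only lowers the variance, so
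$$v(x\mid S)\ge\tau-\sum_lq_l(x)^2.$$
Thus $\mathbf E\int_Qv(x\mid S)\,dx\ge(\tau-\alpha_2)|Q|$. For all $x\in Q$ outside a set of volume $o(|Q|)$, we have $x+P\subseteq Q$. For these $x$, we have $\mathbf Ev(x\mid S)\le\mathbf Ev(0\mid\Pi_{\alpha_2}\cap P)$. Let $Q$ grow.

*Step 2: the local variance is rarely small.* Fix any cube $W=[-L,L]^m$, and now let $S=\Pi_{\alpha_1}\cap sW$. For every fixed $\eta'>0$, Step 1 and Lemma 3.3 give
$$\tau-\alpha_2\le\exp\big(\mathbf E\log v(0\mid S)+4\eta's\big)+2e^{-cs^m}.$$
Since $\eta'$ is arbitrary, $\mathbf E\log(2/v(0\mid S))=o(s)$. By Markov's inequality, $v(0\mid S)\ge D^{-\eta/2}$ with probability $1-o(1)$. On this event, (2) provides $g\in H$ with
$$\|g\|_2\le1,\qquad\sum_{u\in S}g(u)^2\le\nu,\qquad g(0)^2\ge D^{-\eta/2}/2.$$
Also $|g|\le\|\hat g\|_1\le1$ everywhere.

*Step 3: localization.* Let $\ell=\lceil(J+1)s\rceil$ and
$$g_1(u)=g(u)\prod_{k=1}^m\Big(\frac{\sin(\delta u_k/\ell)}{\delta u_k/\ell}\Big)^{\ell}.$$
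The product has spectrum in $[-\delta,\delta]^m$. Fix $\delta$ so that $g_1$ has spectrum in $B_{\tau'}$, and take $L=3(J+2)/\delta$ in Step 2. Then $g_1(0)=g(0)$ and $|g_1|\le|g|$. Outside $sW$ we have $|g_1|\le e^{-\ell}\le D^{-J-1}$.

*Step 4: transfer to $M$.* Let $x=x_{t+1}$ and use the chart $u\mapsto\exp_x(hu)$. Fix $\alpha'\in(\alpha,\alpha_1)$. With probability $1-o(1)$, a uniform sample of Poisson$(\alpha'D)$ size can be coupled to contain $x_1,\dots,x_t$. For large $D$, its intensity on $sW$ is at most $\alpha_1$. We may therefore assume that $S$ contains the coordinates of all the $x_i$, $i\le t$, that lie in the image of $sW$.

Apply Lemma 4.1 with a $\theta$ such that $(1-\theta)^m>\tau'$. Define $G(\exp_xz)=\chi(z)g_1(z/h)$ for $|z|\le r$, and $G=0$ elsewhere. Then
$$\|G\|_2^2\le C/D,\qquad G(x)=g(0),\qquad\sum_{i\le t}G(x_i)^2\le2\nu.$$

Write $g_1$ as a Fourier integral over $B_{\tau'}$, noting that $\|\hat g_1\|_1\le1$. For $k>D$ and $\xi\in B_{\tau'}$, (1) gives $|\xi|/h\le(1-\theta)\omega_k$ when $D$ is large. Lemma 4.1, with $a$ equal to $\chi$ times the volume density, gives $|\langle G,\phi_k\rangle|\le C_N\omega_k^{-N}$.

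By (1), $\|\phi_k\|_\infty\le C\sqrt k$ and $\omega_k\ge ck^{1/m}$ for these $k$. So the projection $G_0$ of $G$ onto $\phi_1,\dots,\phi_D$ satisfies $\|G-G_0\|_\infty\le D^{-J-1}$ for large $D$. In particular, $\sum_{i\le t}G_0(x_i)^2\le6D^{-A}$.

The squared norm of $G_0$ in the Hilbert space of $K_D$ is $D\|G_0\|_2^2\le C$. By (2),
$$V_t\ge\frac{G_0(x)^2}{C+6}\ge D^{-\eta}$$
with probability $1-o(1)$, uniformly in $t\le\alpha D$. ∎

## C.3 Proof of Proposition 5.3

Let $x=x_{t+1}$. Let $U_D=v(x\mid\{x_1,\dots,x_t\})$ for the covariance $K_D$ and noise variance $n^{-A}$. By (10) and the minimum formula in (2), $V_t\ge\sum_Dp_DU_D$. Also $V_t\ge\sigma^2$. Hence
$$2V_t\ge\sigma^2+\sum_{D>t+\eta n}p_DU_D.\tag{11}$$

We claim that $\Pr[U_D<n^{-(A+2)\eta}]\le\eta$ for all large $n$ and all $D>t+\eta n$.

- Suppose $D\le n^{A+2}$. We have $t\le D/(1+\eta)$ and $D\ge\sqrt n$, so $D^{-2A}\le n^{-A}$. Reducing the noise only reduces the variance. The claim follows from Lemma 5.2 with exponent $2A$.
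- Suppose $D>n^{A+2}$. Gaussian conditioning gives
$$U_D\ge K_D(x,x)-n^A\sum_{i\le t}K_D(x,x_i)^2.$$
The first term is at least $c$. The subtracted term has mean $n^At/D\le1/n$. The claim follows from Markov's inequality.

Since $U_D\ge n^{-A}$ always, the claim implies $\mathbf E\log U_D\ge-(2A+2)\eta\log n$.

The right side of (11) is a weighted sum of the constant $1$ and the variables $U_D$. By (10), its total weight is at least $T(t+\eta n)$. Normalize the weights, use the concavity of the logarithm, and take expectations. ∎
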